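\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dF}{\mathrm{d}F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Three Speeds of Instability under Non-Affine Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on smooth convex losses is uniformly stable: replacing one of $m$ samples moves the $T$-th iterate by $O(T/m)$. Boudou, Le Bars, Gupta and Bellet showed that the argument behind this bound fails whenever gradients are aggregated non-affinely, and left the size of the resulting penalty open. We determine its growth for every $C^2$ aggregation rule with surjective differential. In dimension $d\ge2$, the worst-case amplification of a one-sample change is $\Theta(T)$, $\exp(\Theta(T^{1/3}))$ or $\exp(\Theta(T))$, and the first two derivatives of the rule decide which. For $d\ge3$, only affine rules attain the first rate, and all the others lose stability within $O(\log^3m)$ steps. Two examples show that the hypotheses are needed. Ordinary norm clipping, which is not covered by the classification, has the fourth rate $\exp(\Theta(T^{3/5}))$. In the plane, there is a non-affine rule that is as stable as averaging, up to a constant, on all smooth convex Lipschitz losses.
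\end{abstract}

\section{Introduction}

Many first-order learning algorithms pass their gradients through a nonlinear map before taking a step. Clipping, smoothed signs, normalization and robust means are all of this kind. Given an aggregation rule $F:(\R^d)^n\to\R^d$ and a step size $\gamma\in(0,1]$, we study the iteration
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\gamma F\big(\nabla\ell_1(\theta_t),\dots,\nabla\ell_n(\theta_t)\big),\qquad \theta_0=0,\qquad \ell_i=\frac1m\sum_{j=1}^m\ell_{ij}.
\end{equation}
The sample losses $\ell_{ij}$ belong to the class $\mathcal L$ of convex, $1$-Lipschitz functions on $\R^d$ with $1$-Lipschitz gradient. Other constants reduce to these by rescaling, which turns $\gamma$ into $\gamma L$ for $L$-smooth losses. We write $\tau=\gamma T$. The uniform argument stability of \eqref{eq:update} is
\[
\Stab_m(T)=\sup\|\theta_T-\theta_T'\|,
\]
where the supremum is over pairs of datasets $(\ell_{ij})$, $(\ell'_{ij})$ that differ in one sample. It bounds the expected generalization error \citep{be}. We call $\sup_m m\Stab_m(T)$ the \emph{amplification} of the rule.

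For the arithmetic mean, each step is non-expansive and $\Stab_m(T)=O(\tau/m)$ \citep{hrs}. \citet{source} prove that, for $d>1$, only positively affine rules make the step non-expansive on all smooth convex losses. They bound the stability of a general rule by the classical term plus an expansivity penalty $\mathcal I(F)$, and show under an additional assumption that $\mathcal I(F)>0$ when $T=2$. They leave the order of this penalty to future work on particular applications. One expansive step says little about that order, because convexity restricts which steps can follow one another along a trajectory.

\paragraph{Main result.}
We show that the question has a general answer. A rule is \emph{regular} if it is $C^2$ and its differential is onto.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Theorem~\ref{thm:main} (informal).} \emph{The amplification of a regular rule is $\Theta(\tau)$, $e^{\Theta(\tau^{1/3})}$ or $e^{\Theta(\tau)}$. It is subexponential exactly when the rule applies the gradient of a strongly convex function to a fixed weighted mean. For $d\ge3$, it is linear exactly when that function is quadratic.}}}
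\end{center}

\noindent
The classical term is $O(\tau/m)$ for Lipschitz rules, so the two superlinear rates are entirely due to $\mathcal I(F)$.

\paragraph{Consequence I: Stability lasts for polylogarithmically many steps (cf.\ Section~\ref{sec:horizon}).}
With averaging, the stability stays below $m^{-1/2}$ for order $\sqrt m$ steps. For $d\ge3$, a smoothed sign applied after averaging reduces this to $\Theta(\log^3m)$ steps. The same map applied before averaging reduces it to $\Theta(\log m)$ steps.

\paragraph{Consequence II: Norm clipping has its own rate (cf.\ Section~\ref{sec:clip}).}
Clipping the full gradient is not a regular rule. Our methods still apply, and show that its amplification is $e^{\Theta(\tau^{3/5})}$ for $d\ge3$.

\paragraph{Consequence III: Stability without monotonicity (cf.\ Section~\ref{sec:plane}).}
The impossibility theorem of \citet{source} holds from dimension two on. Its analogue for the order of stability holds only from dimension three on: the planar rule $(u_1,u_2)\mapsto(\tan u_1,\tanh u_2)$ satisfies $\Stab_m(T)\le7\tau/m$.

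\section{Regular Rules Lose Stability at One of Three Rates}\label{sec:main}

Let $B$ be the open Euclidean unit ball of $\R^d$ and $\bar B$ its closure. Only the values of $F$ on $\bar B^n$ matter. On $(\R^d)^n$ we use the norm $\|g\|=\max_i\|g_i\|$. We write $D_i(g)$ for the Jacobian of $F$ in its $i$-th input, so that $\dF(g)e=\sum_iD_i(g)e_i$. The notation $A\succ0$ includes symmetry. Positive constants $c,C,\gamma_0$ depend only on $F$, hence possibly on $n$ and $d$, and may change from line to line.

\begin{definition}\label{def:rates}
A rule is \emph{classically stable} if $c\tau/m\le\Stab_m(T)\le C\tau/m$ for all $m$, $T$ and $\gamma\le\gamma_0$. It has \emph{instability exponent} $p\in(0,1]$ if, for all $\gamma\le\gamma_0$, $m\ge C$ and $\tau\ge C$,
\begin{equation}\label{eq:rate}
c\gamma^2\min\Big\{\frac{e^{c\tau^p}}{m},\ \frac1{(\log m)^{1/p}}\Big\}\ \le\ \Stab_m(T)\ \le\ \frac{e^{C\tau^p}}{m}.
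\end{equation}
\end{definition}

For fixed $\gamma$, the bounds \eqref{eq:rate} give amplification $e^{\Theta(\tau^p)}$. Some cap on the lower bound is necessary, since $\Stab_m(T)=O(\tau)$ for every bounded rule.

\begin{definition}\label{def:classes}
A point $g$ is \emph{regular} if $F$ is $C^2$ near $g$ and $\dF(g)$ is onto $\R^d$. The rule is \emph{regular} if every point of $\bar B^n$ is. It is a \emph{potential rule} if
\[
F(g)=\nabla\phi\Big(\sum_{i=1}^n\alpha_ig_i\Big)\quad\text{on }\bar B^n
\]
for a probability vector $\alpha$ and a function $\phi\in C^3(\bar B)$ with $D:=\nabla^2\phi\succ0$. In that case, $u\in B$ is \emph{resonant} if $\nabla\phi(u)\ne0$ and, for some $v\perp\nabla\phi(u)$, the derivative $\partial_vD(u)$ is not a scalar multiple of $D(u)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $F$ be regular.
\begin{enumerate}
\item[(i)] If $F$ is a potential rule with no resonant point, it is classically stable.
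\item[(ii)] If $F$ is a potential rule with a resonant point, it has instability exponent $1/3$.
\item[(iii)] If $F$ is not a potential rule, it has instability exponent $1$.
\end{enumerate}
If $d\ge3$, case (i) occurs if and only if $F(g)=A\sum_i\alpha_ig_i+b$ on $\bar B^n$, with $A\succ0$, $b\in\R^d$ and $\alpha$ a probability vector.
\end{theorem}

The proof uses two analytic results, established in Appendices~\ref{app:lower} and~\ref{app:upper}.

\begin{proposition}\label{prop:lower}
(a) Let $g^*\in B^n$ be a regular point of an arbitrary rule $F$, with $F(g^*)\neq0$. Suppose that there are matrices $Q^1,\dots,Q^n$, with $\ip{Q^ix}{x}>0$ for all $x\ne0$, such that $\sum_iD_i(g^*)Q^i$ has an eigenvalue with negative real part. Then the lower bound in \eqref{eq:rate} holds with $p=1$.

(b) For a potential rule with a resonant point, the lower bound in \eqref{eq:rate} holds with $p=1/3$.
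\end{proposition}

\begin{proposition}\label{prop:upper}
Every potential rule satisfies the upper bound in \eqref{eq:rate} with $p=1/3$. If it has no resonant point, it is classically stable.
\end{proposition}

The exponent $1/3$ arises as follows. A linearized step of a potential rule is non-expansive in the metric $D(u_t)^{-1}$, where $u_t$ is the current mean gradient. Perturbations can therefore grow only because this metric moves, and convexity limits how much it moves. Freezing it on blocks of $k$ steps costs a total factor $e^{O(\gamma k)}$ inside the blocks and $e^{O(\sqrt{T/k})}$ between them. These balance at $\gamma k=\tau^{1/3}$. The lower bound makes the gradient oscillate with a period of that order.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cases (i) and (ii) follow from the two propositions. Steps 1 to 3 prove (iii), and Step 4 proves the last assertion. Call a point $g$ \emph{aligned} if $D_i(g)=\alpha_iD$ for all $i$, for some probability vector $\alpha$ and some $D\succ0$, both of which may depend on $g$.

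\medskip\noindent\textbf{Step 1.} We show that at a regular point that is not aligned, matrices $Q^i$ as in Proposition~\ref{prop:lower}(a) exist. For $x\ne0$, consider the convex cone
\[
K(x)=\Big\{\sum_iD_ie_i:\ \ip{e_i}{x}>0\text{ for all }i\Big\}.
\]
Suppose that $-x=\sum_iD_ie_i\in K(x)$ for some $x$. Then
\[
Q^i=\frac{e_ie_i^\top}{\ip{e_i}{x}}+I-\frac{xx^\top}{\|x\|^2}
\]
is positive definite, and $\sum_iD_iQ^ix=-x$, as required.

Otherwise, for every $x\ne0$, separating $-x$ from $K(x)$ gives $q\neq0$ with $\ip qx\ge0$ and $\ip q\cdot\ge0$ on $K(x)$. The second property forces $D_i^\top q=\alpha_i(x)x$ with $\alpha_i(x)\ge0$. These scalars are not all zero, because $\dF$ is onto. Rescale $q$ so that they sum to one, and put $D=\sum_iD_i$. Then $D^\top q=x$. As $x$ is arbitrary, $D$ is invertible and every nonzero vector is an eigenvector of $D_i^\top D^{-\top}$. Hence $\alpha_i$ does not depend on $x$, and $D_i=\alpha_iD$. Moreover $\ip{D^{-\top}x}{x}\ge0$ for all $x$. If $D$ were symmetric, the point would thus be aligned. So $D\ne D^\top$, and we take $Q^i=\epsilon I+D-D^\top$. Then $\ip{Q^ix}x=\epsilon\|x\|^2$ and, for small $\epsilon>0$,
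\[
\tr\sum_iD_iQ^i=\epsilon\tr D-\tfrac12\|D-D^\top\|_{\mathrm F}^2<0 .
\]

\medskip\noindent\textbf{Step 2.} We show that $F$ is a potential rule if every $g\in B^n$ with $F(g)\ne0$ is aligned. Such points are dense, since $\dF$ is onto. A limit of aligned points satisfies $D_i=\alpha_iD$ with $D\succeq0$, and surjectivity gives $D\succ0$. Thus all of $\bar B^n$ is aligned, and $D=\sum_iD_i$ and $\alpha_i=\tr D_i/\tr D$ are $C^1$ functions of $g$.

Let $\partial^k_v$ denote differentiation along $v$ in the $k$-th input. The form
\[
(v,w,z)\mapsto\ip z{\partial_v^k\partial_w^iF}=\ip z{(\partial^k_vD_i)w}=\ip z{(\partial_w^iD_k)v}
\]
is symmetric in $(w,z)$ and in $(v,z)$, hence also in $(v,w)$. Therefore $(\partial_v^kD_i)w=(\partial_w^kD_i)v$. Summing over $i$ gives the same identity for $D$. Substituting $D_i=\alpha_iD$ leaves
\[
(\partial_v^k\alpha_i)\,Dw=(\partial^k_w\alpha_i)\,Dv .
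\]
Since $d\ge2$, every $v\ne0$ has an independent partner $w$. All derivatives of $\alpha_i$ therefore vanish, and $\alpha$ is constant.

With $u=\sum_i\alpha_ig_i$, the derivative of $F$ along the segment from $g$ to $(u,\dots,u)$ is $D\sum_i\alpha_i(u-g_i)=0$. So $F(g)=F(u,\dots,u)$. The map $u\mapsto F(u,\dots,u)$ has a symmetric positive definite Jacobian on $\bar B$, and is thus the gradient of a function $\phi$ as in Definition~\ref{def:classes}.

\medskip\noindent\textbf{Step 3.} If $F$ is not a potential rule, Steps 1 and 2 and Proposition~\ref{prop:lower}(a) give the lower bound with $p=1$. For the upper bound, let $F$ be $\Lambda$-Lipschitz on $\bar B^n$. Then
\begin{equation}\label{eq:lip}
\|\theta_{t+1}-\theta'_{t+1}\|\le(1+\gamma\Lambda)\|\theta_t-\theta_t'\|+\frac{2\gamma\Lambda}m,\qquad\text{so}\qquad\Stab_m(T)\le\frac{2e^{\Lambda\tau}}m .
\end{equation}

\medskip\noindent\textbf{Step 4.} A quadratic $\phi$ has no resonant point. Conversely, let $d\ge3$ and suppose that no point is resonant. Fix $u\in B$ with $y=\nabla\phi(u)\ne0$. For $v\perp y$, write $\partial_vD=\rho(v)D$. The identity $(\partial_vD)w=(\partial_wD)v$ gives $\rho(v)w=\rho(w)v$ for $v,w\perp y$. As $\dim y^\perp\ge2$, we get $\rho=0$. The symmetric tensor $\nabla^3\phi(u)$ thus vanishes whenever one argument is orthogonal to $y$, so it equals $k(u)\,y^{\otimes3}$ for a scalar $k(u)$.

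Near $u$, take $\phi$ as one coordinate of a chart. Since $D$ has zero derivative along the level sets of $\phi$, locally $D=\tilde D\circ\phi$ with $\tilde D$ of class $C^1$, and $\tilde D'(\phi)=k\,\nabla\phi\nabla\phi^\top$. Suppose that $k(u)\ne0$. The line spanned by $\nabla\phi$ is then the range of $\tilde D'(\phi)$, so it is locally constant on the level set through $u$. Differentiating along a tangent vector $v\neq0$ gives $Dv\in\R y$, hence $\ip v{Dv}=0$. This contradicts $D\succ0$. So $\nabla^3\phi$ vanishes wherever $\nabla\phi\ne0$, which excludes at most one point. By continuity, $\phi$ is quadratic.
\end{proof}

\section{Consequences for Learning Algorithms}

\subsection{Consequences for the Number of Stable Steps}\label{sec:horizon}

\begin{corollary}\label{cor:examples}
Let $\phi$ be $C^3$ near $\bar B$, with $\nabla^2\phi\succ0$, and not quadratic on $\bar B$.
\begin{enumerate}
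\item[(a)] For $d\ge3$, the rule $\nabla\phi(\frac1n\sum_ig_i)$ has instability exponent $1/3$.
\item[(b)] For $d,n\ge2$, the rule $\frac1n\sum_i\nabla\phi(g_i)$ has instability exponent $1$.
\end{enumerate}
Moreover, for $d\ge2$, a regular rule with $F(u,\dots,u)=u$ for all $u$ is either a weighted mean or has instability exponent $1$.
\end{corollary}

\begin{proof}
Part (a) is immediate from Theorem~\ref{thm:main}. If the rule in (b) were a potential rule, its partial Jacobians would satisfy $\alpha_2\nabla^2\phi(g_1)=\alpha_1\nabla^2\phi(g_2)$ for all $g_1,g_2$, with $\alpha_1,\alpha_2>0$. Then $\nabla^2\phi$ would be constant. Finally, for a potential rule with $F(u,\dots,u)=u$, the gradient of the potential is the identity.
\end{proof}

Examples of such maps $\nabla\phi$ are the coordinate-wise $\tanh$ and the smoothed sign with coordinates $u_k/\sqrt{\epsilon+u_k^2}$.

\begin{remark}\label{rem:local}
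Step 1 and Proposition~\ref{prop:lower}(a) use only one point. With \eqref{eq:lip}, they give exponent $1$ for every Lipschitz rule that has a non-aligned regular point in $B^n$ at which $F\ne0$. For $d\ge2$, this covers the coordinate-wise trimmed mean, at a point where some input is trimmed in one coordinate and kept in another. It also covers per-input clipping with $n\ge2$, at a point where one input is clipped and another is not. In both cases $\sum_iD_i$ is invertible, while some $D_i$ is singular and nonzero.
\end{remark}

Fix $\gamma\le\gamma_0$, and let $T_m$ be the first $T$ with $\Stab_m(T)\ge m^{-1/2}$. By \eqref{eq:rate} and \eqref{eq:lip}, a Lipschitz rule with exponent $p$ has $T_m=\Theta((\log m)^{1/p})$. After a constant multiple of $T_m$ steps, its stability remains at least of order $(\log m)^{-1/p}$. For $d\ge3$, including the result of the next subsection, we obtain the following table.

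\begin{center}
\begin{tabular}{lcc}
\toprule
Rule & Amplification & $T_m$\\
\midrule
Affine potential rules & $\Theta(\tau)$ & $\Theta(\sqrt m)$\\
Other potential rules & $e^{\Theta(\tau^{1/3})}$ & $\Theta(\log^3m)$\\
Norm clipping of the full gradient & $e^{\Theta(\tau^{3/5})}$ & $\Theta(\log^{5/3}m)$\\
Regular rules that are not potential rules & $e^{\Theta(\tau)}$ & $\Theta(\log m)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Consequences for Gradient Clipping}\label{sec:clip}

Clipping the full gradient only shortens the steps of gradient descent, and it preserves convergence on smooth convex losses \citep{khs}. It does not preserve stability. We state the result for $n=1$, since clipping the mean of $n$ inputs is the same algorithm with $nm$ samples.

\begin{theorem}\label{thm:clip}
Let $d\ge3$ and $\lambda\in(0,1)$. The rule $F(g)=g\min\{1,\lambda/\|g\|\}$ has instability exponent $3/5$.
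\end{theorem}

In particular, regularity cannot be weakened to Lipschitz continuity in Theorem~\ref{thm:main}. The proof is in Appendix~\ref{app:clip}. In the lower bound, both runs travel at the same speed along thin helices. The run on the wider helix falls behind. Convexity allows the gradient to be longer at the lagging point, and clipping discards this extra length. It still creates slack in the co-coercivity inequality between the two runs, and we use that slack to widen the second helix further.

\section{A Stable Non-Affine Rule in the Plane: A Positive Result}\label{sec:plane}

Step 4 needs two independent directions tangent to a level set. Its conclusion is false when there is only one.

\begin{theorem}\label{thm:plane}
Let $d=2$ and $F(g)=(\tan u_1,\tanh u_2)$, where $(u_1,u_2)=\frac1n\sum_ig_i$. Then $\Stab_m(T)\le7\tau/m$ for all $m$, $T$ and $\gamma\le1/4$.
\end{theorem}

\begin{proof}
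This is a potential rule with $\phi(u)=\log\cosh u_2-\log\cos u_1\ge0$ and
\[
D(u)=\operatorname{diag}(\cos^{-2}u_1,\cosh^{-2}u_2)=\cos^{-2}u_1\cdot\operatorname{diag}\big(1,e^{-2\phi(u)}\big).
\]
Thus $D\preceq\Lambda I$ on $\bar B$ with $\Lambda=\cos^{-2}1<3.5$, and $\gamma\Lambda\le1$. We use the linearized recursion \eqref{eq:linearized} of Appendix~\ref{app:upper}, with the norms $\|x\|_t^2=x_1^2+e^{2\phi_t}x_2^2$, where $\phi_t$ is the value of $\phi$ at the $t$-th mean gradient. The form $\|x\|_t^2$ is a multiple of $x^\top D_t^{-1}x$, so $I-\gamma D_tH_t$ does not increase it, by \eqref{eq:nonexp}. By \eqref{eq:descent}, $\phi_t$ is non-increasing, so $\|\cdot\|\le\|\cdot\|_{t+1}\le\|\cdot\|_t$. Finally, $\|D_t\xi\|_t\le\Lambda\|\xi\|$. Hence $\|\dot\theta_{t+1}\|_{t+1}\le\|\dot\theta_t\|_t+2\gamma\Lambda/m$, and the claim follows by summation.
\end{proof}

By the results of \citet{source}, this rule violates monotonicity and has expansive steps. Theorem~\ref{thm:plane} shows that their total cost is at most a constant factor. Unlike the positive result of that paper, it requires no separability of the losses.

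\section{Connections with Related Work}

\paragraph{Stability of aggregated gradients.}
The closest work is \citet{source}, whose question we answer for regular rules. Our Steps 1 and 2 follow the plan of their characterization: separate to obtain a local alignment condition, then show that it forces a global form. Here the condition has to allow for a metric that varies with the gradient, which leads to potential rules. \citet{robust} give tight bounds for the robust rule SMEA, whose additional instability comes from its discontinuities. \citet{chen} prove stability upper bounds for clipped and normalized SGD on nonconvex losses.

\paragraph{Instability of other first-order methods.}
For gradient descent on nonsmooth convex losses, \citet{bfgt} identify an additive term of order $\gamma\sqrt T$. \citet{ak} prove that Nesterov's method is exponentially unstable on smooth convex losses. We borrow two of their ideas: placing curvature between the two runs, and using a replaced sample that acts only at the first step. \citet{md} prove exponential lower bounds on the sensitivity of mirror descent to its initialization, even with well-conditioned nonquadratic regularizers. In mirror descent the metric depends on the iterate. For a potential rule it depends on the gradient, and Proposition~\ref{prop:upper} shows that this excludes exponential growth. These works each concern a particular method, and we know of no earlier classification over aggregation rules.

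\paragraph{Tools.}
Potential rules are the dual space preconditioned methods of \citet{mptd}, where the decrease of $\phi$ along the gradients already appears. Our losses are built with the smooth convex interpolation conditions of \citet{thg}; we reprove the direction we need. Freezing a Lyapunov function is a standard device for slowly varying systems \citep{desoer}, and the oscillation in Proposition~\ref{prop:lower}(b) is a form of parametric resonance.

\section{Discussion}

For regular rules in dimension at least three, the positive penalty found by \citet{source} can be strengthened to an amplification of $e^{\Omega(\tau^{1/3})}$. No larger exponent holds for all non-affine rules, and in the plane no superlinear bound does.

Our results concern worst-case uniform stability of full-batch iterations with a constant step size. The hard datasets depend on $m$, $T$ and $\gamma$. They rule out generalization proofs through uniform stability, but they are not lower bounds on the generalization error. We have not optimized the level $\gamma^2(\log m)^{-1/p}$ at which the constructions stop growing. It also remains open which exponents occur for rules whose differential is not onto.

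\appendix

\section{Deferred Proof of Proposition~\ref{prop:lower}}\label{app:lower}

For each lower bound, it suffices to prove that for $\tau=\gamma T\ge C$, $m\ge C$ and all $T'\ge T$,
\begin{equation}\label{eq:goal}
\Stab_m(T')\ge c\gamma^2\min\{e^{c\tau^p}/m,\ 1/\tau\}.
\end{equation}
Indeed, the lower bound in \eqref{eq:rate} at time $T'$ follows by taking $T=\min\{T',\lceil\gamma^{-1}(c^{-1}\log m)^{1/p}\rceil\}$.

\subsection{Realizing Two Prescribed Runs}

We choose the gradients along both runs first and construct the losses afterwards. A sequence $g_0,\dots,g_T\in\bar B^n$, with outputs $y_r=F(g_r)$, is a \emph{schedule with margin} $\eta>0$ if
\begin{equation}\label{eq:schedule}
\ip{g_{t,i}-g_{t+1,i}}{y_r}\ge\eta\quad\text{and}\quad\|g_t-g_{t+1}\|^2\le\gamma\eta/4\qquad\text{for all }i,\ t<T,\ r\le T.
\end{equation}

\begin{lemma}\label{lem:interp}
Let $(g_t)$ be a schedule with margin $\eta$, let $Y\ge\max\{1,\max_r\|y_r\|\}$, and put $\sigma=\gamma\eta/(40Y)$. Let $g'_0,\dots,g_T'$ satisfy $g_T'=g_T$, and suppose that $m\ge2$ and $\|g_t\|,\|g_t'\|\le1-1/m$ for all $t$. Define
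\[
\theta_t=-\gamma\sum_{r<t}F(g_r),\qquad\theta'_t=-\gamma\sum_{r<t}F(g'_r),\qquad\delta_t=\theta_t'-\theta_t,\qquad e_t=g_t'-g_t .
\]
Assume that
\begin{enumerate}
\item[(a)] $\|\delta_t\|\le\sigma$ and $\ip{e_{t,i}}{\delta_t}\ge2\|e_{t,i}\|^2$ for all $i$ and $1\le t\le T$;
\item[(b)] $e_0$ has a single nonzero block $\xi$, with $m\|\xi\|\le1$ and $\gamma\ip\xi{F(g_r')}\ge m\|\xi\|^2$ for $0\le r\le T$.
\end{enumerate}
Then $\Stab_m(T')\ge\|\delta_T\|$ for all $T'\ge T$.
\end{lemma}

\begin{proof}
Fix an input $i$ and drop it from the notation $g_{t,i}$, $g'_{t,i}$, $e_{t,i}$. Set
\[
f_0=0,\qquad f_{t+1}=f_t-\tfrac\gamma2\ip{g_t+g_{t+1}}{y_t},\qquad f'_t=f_t+\tfrac12\ip{g_t+g_t'}{\delta_t}.
\]
Consider the triples $(\theta_t,g_t,f_t)$ for $0\le t\le T$ and $(\theta'_t,g'_t,f'_t)$ for $1\le t\le T$. We claim that any two of them, $(x,g,f)$ and $(\tilde x,\tilde g,\tilde f)$, satisfy
\begin{equation}\label{eq:interp}
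f-\tilde f-\ip{\tilde g}{x-\tilde x}\ge\|g-\tilde g\|^2 .
\end{equation}
For the two triples at time $t$, the left side is $\frac12\ip{e_t}{\delta_t}$ in either order, and (a) applies. For unprimed triples at times $s<t=s+k$, the left side is, depending on the order,
\[
\gamma\sum_{r=s}^{t-1}\Big\langle g_s-\frac{g_r+g_{r+1}}2,\,y_r\Big\rangle\qquad\text{or}\qquad\gamma\sum_{r=s}^{t-1}\Big\langle\frac{g_r+g_{r+1}}2-g_t,\,y_r\Big\rangle .
\]
By \eqref{eq:schedule}, both are at least $\gamma\eta k^2/2$, while the right side is at most $\gamma\eta k^2/4$. Condition (a) gives $\|e_t\|\le\sigma/2$ for $t\ge1$. Priming one or both triples therefore changes the left side by at most $4\sigma+\sigma\gamma Yk/2$ and the right side by at most $4\sigma$. The total is less than $10\sigma Yk\le\gamma\eta k^2/4$, which proves \eqref{eq:interp}.

Taking the maximum over all triples, define
\[
h(z)=\max_{(x,g,f)}\big\{f+\|g\|^2+\ip g{z-x}\big\},\qquad \ell_i(\theta)=\min_z\big\{h(z)+\tfrac14\|\theta-z\|^2\big\}.
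\]
The Moreau envelope $\ell_i$ is convex, $\frac12$-smooth and $(1-\frac1m)$-Lipschitz. Its gradient at $\theta$ is $g$ whenever a piece of slope $g$ is maximal at $\theta-2g$. Inequality \eqref{eq:interp} says exactly that the piece of $(x,g,f)$ is maximal at $x-2g$. Hence $\nabla\ell_i(x)=g$ for every triple. Every slope $g$ also satisfies $\ip{g-g_T}{y_T}\ge0$, since $\eta\ge\sigma Y/2$. The pieces of slope $g_T$ thus remain maximal as we move in the direction $-y_T$. So $\nabla\ell_i=g_T$ on the rays from $\theta_T$ and $\theta_T'$ in that direction.

Give each input $i$ one zero loss and $m-1$ copies of $\frac m{m-1}\ell_i\in\mathcal L$. To obtain the neighboring dataset, take the input singled out in (b) and replace its zero loss by a function with gradient
\[
\min\big\{m\|\xi\|,\ \big(\ip{\hat\xi}\theta+m\|\xi\|\big)_+\big\}\,\hat\xi,\qquad\hat\xi=\xi/\|\xi\|.
\]
This function is in $\mathcal L$. Its gradient is $m\xi$ at $0$. It vanishes where $\ip\xi\theta\le-m\|\xi\|^2$, hence by (b) at all later iterates of the second run. The two runs of \eqref{eq:update} are therefore $(\theta_t)$ and $(\theta_t')$ up to time $T$. After that, both move by $-\gamma y_T$ at every step.
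\end{proof}

Near a regular point, it is enough to make the linearized dynamics grow. Call a linear map $Q:\R^d\to(\R^d)^n$ \emph{admissible} if $\ip{(Qx)_i}x\ge4\|Qx\|^2$ for all $i$ and $x$.

\begin{lemma}\label{lem:linear}
Let $g^*\in B^n$ be a regular point with $F(g^*)\ne0$. There is a neighborhood $U$ of $g^*$ with the following property. Let $g_0=g^*,g_1,\dots,g_T\in U$ be a schedule with margin $\eta$, and let $Q_1,\dots,Q_{T-1}$ be admissible. Put $P_1=I$, $P_{t+1}=(I-\gamma\,\dF(g_t)Q_t)P_t$ and $G=\max_{t\le T}\|P_t\|$. Then
\[
\Stab_m(T')\ge c\min\{\gamma^2G/m,\ \gamma\eta\}\qquad\text{for all }m\ge C,\ T'\ge T.
\]
\end{lemma}

\begin{proof}
Setting $Q_t=0$ from the time at which the maximum is attained, we may assume $\|P_T\|=G$. Choose a basis $w_1,\dots,w_d$ of unit vectors with $\ip{w_k}{F(g^*)}>0$. Choose a ball $U'$ around $g^*$, with closure in $B^n$, on which $\ip{w_k}F\ge c_0>0$ for all $k$ and $F$ is bounded in $C^2$. By the inverse function theorem, we may also assume that $F$ forms the first $d$ coordinates of a bi-Lipschitz chart on $U'$. Let $U$ be the concentric ball of half the radius. In particular we can take $Y\le C$, and $\eta\le2Y$.

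The vectors $D_i(g^*)w_k$ span $\R^d$, so $\|P_TD_i(g^*)w_k\|\ge cG$ for some $i$ and $k$. Let $e_0$ have the single block $\xi=\epsilon w_k$ in position $i$, where
\[
\epsilon=c_1\min\{\gamma/m,\ \eta/G\}
\]
and $c_1$ is a small constant. Then $\delta_1=-\gamma\epsilon\,(D_i(g^*)w_k+O(\epsilon))$. The vectors $\delta_t=P_t\delta_1$ satisfy
\[
\|\delta_T\|\ge c\gamma\epsilon G,\qquad\|\delta_t\|\le C\gamma\epsilon G\le Cc_1\gamma\eta\le\sigma .
\]
Admissibility gives $\|Q_t\delta_t\|\le\|\delta_t\|/4\le Cc_1$. For $1\le t<T$, Taylor's formula and the chart thus provide $e_t$ with $g_t+e_t\in U'$ and
\[
F(g_t+e_t)=F(g_t)+\dF(g_t)Q_t\delta_t,\qquad\|e_t-Q_t\delta_t\|\le C\|Q_t\delta_t\|^2 .
\]
Set $e_T=0$ and $g_t'=g_t+e_t$. The differences between the two runs are then exactly the $\delta_t$. For small $c_1$,
\[
\ip{e_{t,j}}{\delta_t}\ge(4-C\|\delta_t\|)\|Q_t\delta_t\|^2\ge2\|e_t\|^2\qquad(1\le t<T,\ 1\le j\le n).
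\]
This is condition (a) of Lemma~\ref{lem:interp}. Condition (b) holds once $c_1\le\min\{1,c_0\}$.
\end{proof}

\subsection{Proof of Part (a)}

Let $Qx=(Q^1x,\dots,Q^nx)$. After multiplying $Q$ by a small positive number, we have $\ip{Q^ix}x>4\|Qx\|^2$ on the unit sphere. Every linear map close to $Q$ is then admissible. Put $E=\dF(g^*)Q$, which has an eigenvalue with real part $-\rho<0$.

Let $y^*=F(g^*)$ and $g_{t,i}=g_i^*-(bt/T)y^*$, for a small constant $b>0$. For $\tau\ge8b$, this is a schedule in $U$ with margin $b\|y^*\|^2/(2T)$. With $^+$ denoting the pseudoinverse, the maps
\[
Q_t=Q+\dF(g_t)^+\big(E-\dF(g_t)Q\big)
\]
are admissible if $b$ is small, and they satisfy $\dF(g_t)Q_t=E$. Hence $G\ge(1+\gamma\rho)^{T-1}\ge e^{c\tau}$ for $\tau\ge2$. Lemma~\ref{lem:linear} gives \eqref{eq:goal} with $p=1$. \qed

\subsection{Proof of Part (b)}

Let $u^*$ be resonant in the unit direction $v$, and put $y^*=\nabla\phi(u^*)$ and $M=D^{-1}$. At $u^*$, the symmetric matrix $\partial_vM=-M(\partial_vD)M$ is not a multiple of $M$. Diagonalize the two matrices simultaneously. This gives $M$-orthonormal vectors $z_\pm$ with $z_+^\top(\partial_vM)z_-=0$ and $z_\pm^\top(\partial_vM)z_\pm=q_0\pm q_1$, where $q_1>0$. Define
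\[
z(s)=\cos(s/2)z_++\sin(s/2)z_-,\qquad\Phi(u,s)=\log\big(z(s)^\top M(u)z(s)\big).
\]
Then $\partial_v\Phi(u^*,s)=q_0+q_1\cos s$. Let $U$ be given by Lemma~\ref{lem:linear} at $(u^*,\dots,u^*)$. Fix an open ball $V$ around $u^*$ such that $V^n\subset U$ and
\begin{equation}\label{eq:phi}
|\partial_v\Phi(u,s)-q_0-q_1\cos s|\le q_1/8\qquad(u\in V,\ s\in\R).
\end{equation}
Fix $b\in(0,\frac12]$ so that $\bar u(s)=(\nabla\phi)^{-1}((1-s)y^*)$ is defined and lies in $V$ for $s\in[0,b]$. We will choose a small constant $\varepsilon\le1$ and then take $\tau$ large. Until $\varepsilon$ is fixed, constants do not depend on it. Set
\[
a=\tau^{-1/3},\qquad\omega=\varepsilon\gamma a,\qquad\kappa=q_1a\omega/8,\qquad u_t=\bar u(bt/T)+a\sin(\omega t)\,v .
\]
Note that $a^2\omega=\varepsilon/T$ and $a\omega^2\le1/T$, and that $u_t\in V$ for large $\tau$.

\paragraph{The schedule.}
Let $g_t=(u_t,\dots,u_t)$. We have $y_r=(1-br/T)y^*+O(a)$ and $\ip{\bar u'}{y^*}=-\ip{M(\bar u)y^*}{y^*}\le-c$. Since $v\perp y^*$,
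\[
\ip{u_t-u_{t+1}}{y_r}\ge\frac cT-\frac{Ca}T-Ca^2\omega=\frac{c-Ca-C\varepsilon}T .
\]
Also $\|u_t-u_{t+1}\|^2\le C(T^{-2}+a^2\omega^2)\le C(\gamma/T)(\tau^{-1}+a)$. For small $\varepsilon$ and large $\tau$, the sequence $(g_t)$ is thus a schedule with margin $\eta=c/T$.

\paragraph{The perturbation.}
Let $N_t(x)=x^\top M(u_t)x$. Define $x_t=\rho_tz(\omega t)$, where $\rho_1=1$ and $\rho_{t+1}>0$ is determined by
\[
N_t(x_{t+1})=e^{-\kappa}N_t(x_t).
\]
Then $\log(\rho_{t+1}/\rho_t)=O(\omega)$, so $\|x_{t+1}-x_t\|\le C\omega\|x_t\|$. Put $h_t=-M(u_t)(x_{t+1}-x_t)/\gamma$. We have $\|h_t\|^2\le C\varepsilon^2a^2\|x_t\|^2$, while
\[
2\gamma\ip{h_t}{x_t}=N_t(x_t)-N_t(x_{t+1})+N_t(x_{t+1}-x_t)\ge(1-e^{-\kappa})N_t(x_t)\ge c\gamma\varepsilon a^2\|x_t\|^2 .
\]
Fix $\varepsilon$ small enough that also $\ip{h_t}{x_t}\ge4\|h_t\|^2$. Then $H_t=h_th_t^\top/\ip{h_t}{x_t}$ satisfies $0\preceq H_t\preceq I/4$, so $Q_tx=(H_tx,\dots,H_tx)$ is admissible. By construction, $(I-\gamma\,\dF(g_t)Q_t)x_t=x_t-\gamma D(u_t)h_t=x_{t+1}$.

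\paragraph{The growth.}
Write $s_t=\omega(t+1)$. Then $u_{t+1}-u_t=a\omega\cos(s_t)\,v+O(1/T)$. The mean value theorem and \eqref{eq:phi} give
\begin{align*}
\log\frac{N_{t+1}(x_{t+1})}{N_t(x_t)}&=-\kappa+\Phi(u_{t+1},s_t)-\Phi(u_t,s_t)\\
&\ge a\omega\big(q_0\cos s_t+q_1\cos^2s_t-q_1/4\big)-C/T .
\end{align*}
Over $1\le t<T$, we have $\sum\cos s_t=O(1/\omega)$ and $\sum\cos^2s_t=T/2+O(1/\omega)$. Therefore
\[
\log\frac{N_T(x_T)}{N_1(x_1)}\ge\frac{q_1}4a\omega T-C=\frac{q_1\varepsilon}4\tau^{1/3}-C .
\]
The forms $N_t$ are uniformly equivalent to $\|\cdot\|^2$, so $G\ge e^{c\tau^{1/3}}$ for large $\tau$. Lemma~\ref{lem:linear} gives \eqref{eq:goal} with $p=1/3$. \qed

\section{Deferred Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\subsection{Linearization}\label{app:lin}

Convolving every sample loss with a narrow smooth density preserves $\mathcal L$ and changes the iterates up to time $T$ arbitrarily little. We may thus assume that the losses are smooth. A potential rule sees the two datasets only through $f^0=\sum_i\alpha_i\ell_i$ and $f^1=\sum_i\alpha_i\ell_i'$, whose gradients differ by at most $2/m$. Run the algorithm on $f=(1-\rho)f^0+\rho f^1\in\mathcal L$, and let a dot denote the derivative in $\rho\in[0,1]$. Put $u_t=\nabla f(\theta_t)$, $D_t=D(u_t)$ and $H_t=\nabla^2f(\theta_t)$. Then
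\begin{equation}\label{eq:linearized}
\dot\theta_0=0,\qquad\dot\theta_{t+1}=(I-\gamma D_tH_t)\dot\theta_t-\gamma D_t\xi_t,\qquad\|\xi_t\|\le2/m,\qquad0\preceq H_t\preceq I .
\end{equation}
Integrating over $\rho$, any uniform bound on $\|\dot\theta_T\|$ bounds $\Stab_m(T)$. In particular,
\begin{equation}\label{eq:duhamel}
\Stab_m(T)\le C\tau\,\Gamma/m,
\end{equation}
where $\Gamma$ bounds the norm of every product of at most $T$ consecutive factors $I-\gamma D_tH_t$. We allow an arbitrary initial point below, so it suffices to treat products that start at time $0$.

Let $\mu I\preceq D\preceq\Lambda I$ on $\bar B$. For $e=H_tx$ we have $\ip ex\ge\|e\|^2$. Hence, if $\gamma\Lambda\le1$,
\begin{equation}\label{eq:nonexp}
(x-\gamma D_te)^\top D_t^{-1}(x-\gamma D_te)=x^\top D_t^{-1}x-2\gamma\ip ex+\gamma^2e^\top D_te\le x^\top D_t^{-1}x .
\end{equation}

\subsection{Convexity Limits the Motion of the Gradient}

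The weights in the next lemma are needed only for clipping.

\begin{lemma}\label{lem:motion}
Let $\mu I\preceq\nabla^2\phi\preceq\Lambda I$ on $\bar B$, with $\mu>0$ and $\gamma\Lambda\le1$, and let $f\in\mathcal L$. For all $t\ge0$, let $\theta_{t+1}=\theta_t-\gamma w_ty_t$, where $u_t=\nabla f(\theta_t)$, $y_t=\nabla\phi(u_t)$ and $0<w\le w_t\le1$. With $\phi_t=\phi(u_t)$,
\begin{equation}\label{eq:descent}
\Lambda\|u_{t+1}-u_t\|^2\le\ip{y_t}{u_t-u_{t+1}}\le2(\phi_t-\phi_{t+1}).
\end{equation}
Moreover, for every integer $k\ge1$, with $\hat u_t=u_{k\lfloor t/k\rfloor}$ and $C$ depending only on $\phi$ and $w$,
\begin{equation}\label{eq:motion}
\sum_{t\ge0}\|u_t-\hat u_t\|^2\le Ck,\qquad\sum_{j\ge0}\|u_{(j+1)k}-u_{jk}\|^2\le C .
\end{equation}
\end{lemma}

\begin{proof}
Co-coercivity of $\nabla f$ gives $\gamma w_t\ip{y_t}{u_t-u_{t+1}}\ge\|u_{t+1}-u_t\|^2$, hence the first inequality in \eqref{eq:descent}. The second follows from $\phi_t-\phi_{t+1}\ge\ip{y_t}{u_t-u_{t+1}}-\frac\Lambda2\|u_{t+1}-u_t\|^2$.

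Let $s<t$. Apply convexity of $f$ to each step, and then to the whole displacement:
\[
\gamma\sum_{r=s}^{t-1}w_r\ip{u_{r+1}}{y_r}\le f(\theta_s)-f(\theta_t)\le\gamma\sum_{r=s}^{t-1}w_r\ip{u_s}{y_r}.
\]
So $\sum_rw_r\ip{y_r}{u_s-u_{r+1}}\ge0$. Strong convexity of $\phi$ and \eqref{eq:descent} give
\begin{align*}
\ip{y_r}{u_s-u_{r+1}}&\le\phi_s-\phi_r-\tfrac\mu2\|u_r-u_s\|^2+2(\phi_r-\phi_{r+1})\\
&\le2(\phi_s-\phi_t)-\tfrac\mu2\|u_r-u_s\|^2 .
\end{align*}
It follows that $\sum_{r=s}^{t-1}\|u_r-u_s\|^2\le\frac4{\mu w}(t-s)(\phi_s-\phi_t)$. Take $(s,t)=(jk,(j+2)k)$ and sum over $j$. The right sides telescope, so
\[
\sum_{j\ge0}\ \sum_{r=jk}^{(j+2)k-1}\|u_r-u_{jk}\|^2\le Ck .
\]
This contains the first bound in \eqref{eq:motion}. For the second, average the inequality
\[
\|u_{(j+1)k}-u_{jk}\|^2\le2\|u_r-u_{jk}\|^2+2\|u_r-u_{(j+1)k}\|^2
\]
over $(j+1)k\le r<(j+2)k$, and sum over $j$.
\end{proof}

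\subsection{General Potential Rules}

Let $\gamma\le\min\{1,\mu/\Lambda^2\}$ and $\tau\ge1$. At time $t$, use the form $N(x)=x^\top\hat D^{-1}x$ with $\hat D=D(\hat u_t)$, which is constant on each block of $k$ steps. For $e=H_tx$,
\begin{align*}
N(x-\gamma D_te)&=N(x)-2\gamma\ip xe-2\gamma\ip{\hat D^{-1}x}{(D_t-\hat D)e}+\gamma^2N(D_te)\\
&\le N(x)-\gamma\|e\|^2+2\gamma\|\hat D^{-1}x\|\,\|D_t-\hat D\|\,\|e\|\\
&\le\big(1+C\gamma\|u_t-\hat u_t\|^2\big)N(x).
\end{align*}
The last line maximizes over $\|e\|$ and uses that $D$ is Lipschitz. Passing from block $j$ to block $j+1$ multiplies $N$ by at most $1+C\|u_{(j+1)k}-u_{jk}\|$, and this happens at most $T/k$ times. By \eqref{eq:motion} and the Cauchy--Schwarz inequality,
\[
\log\Gamma\le C\big(1+\gamma k+\sqrt{T/k}\big).
\]
The choice $k=\lceil\tau^{1/3}/\gamma\rceil$ gives $\log\Gamma\le C\tau^{1/3}$, and \eqref{eq:duhamel} yields the upper bound.

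\subsection{Potential Rules with No Resonant Point}

Normalize $\min_{\bar B}\phi=0$. Let $S=D^{-1}/\tr D^{-1}$, and let $\nu=\nabla\phi/\|\nabla\phi\|$, which is defined except at one point at most. The absence of resonance gives $\partial_vS(u)=0$ for $v\perp\nu(u)$. Hence $\|\partial_zS(u)\|\le C|\ip{\nu(u)}z|$ for all $z$, and this extends to the boundary of $B$ by continuity.

Put $z=u_{t+1}-u_t$. If $y_t=0$, then $z=0$. Otherwise, $\|\nu(u)-\nu(u_t)\|\le2\Lambda\|z\|/\|y_t\|$ on the segment $[u_t,u_{t+1}]$. Integrate along this segment, and use \eqref{eq:descent} and the strong convexity bound $\|y_t\|^2\ge2\mu\phi_t$:
\[
\|S(u_{t+1})-S(u_t)\|\le C\,\frac{|\ip{y_t}z|+2\Lambda\|z\|^2}{\|y_t\|}\le C\,\frac{\phi_t-\phi_{t+1}}{\|y_t\|}\le C\big(\sqrt{\phi_t}-\sqrt{\phi_{t+1}}\big).
\]
The uniformly positive definite matrices $S(u_t)$ therefore have total variation at most $C$. By \eqref{eq:nonexp}, step $t$ does not increase $x^\top S(u_t)x$. So $\Gamma\le C$, and \eqref{eq:duhamel} gives $\Stab_m(T)\le C\tau/m$.

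For the matching lower bound, start from zero losses and replace one of them, in an input with $\alpha_i\ge1/n$, by a linear function with unit gradient. The two outputs differ by at least $\mu\alpha_i\tau/m$. \qed

\section{Deferred Proof of Theorem~\ref{thm:clip}}\label{app:clip}

\subsection{Upper Bound}

Lemma~\ref{lem:motion} applies with $\phi=\frac12\|\cdot\|^2$ and $w_t=\min\{1,\lambda/\|u_t\|\}\in[\lambda,1]$. In the notation of Appendix~\ref{app:lin}, the iterates are Lipschitz in $\rho$, and $\dot w_t=0$ almost everywhere on $\{\rho:w_t=1\}$. Thus \eqref{eq:linearized} holds for almost every $\rho$, with
\[
D_t=I\ \text{ if }\|u_t\|\le\lambda,\qquad D_t=w_t\Pi_t\ \text{ otherwise},
\]
where $\nu_t=u_t/\|u_t\|$ and $\Pi_t=I-\nu_t\nu_t^\top$. So \eqref{eq:duhamel} holds. By \eqref{eq:descent}, $\|u_t\|$ is non-increasing. The unclipped steps therefore come last, and their factors have norm at most one. It remains to bound the product over the clipped steps.

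Let $R\ge1$. On each block of $k$ steps, let $\hat\nu=\hat u_t/\|\hat u_t\|$ and use the form
\[
N(x)=\|x\|^2+R^2\ip{\hat\nu}x^2 .
\]
Put $\epsilon_t=\|\nu_t-\hat\nu\|\le2\|u_t-\hat u_t\|/\lambda$. Take $x$ with $N(x)=1$, and let $e=H_tx$, $h=\gamma w_t\le1$ and $x^+=x-h\Pi_te$. We have $\|e\|\le1$, $|\ip{\nu_t}x|\le1/R+\epsilon_t$ and $|\ip{\hat\nu}{\Pi_te}|\le\epsilon_t\|e\|$. Together with $\ip ex\ge\|e\|^2$, these give
\begin{align*}
\|x^+\|^2&\le\|x\|^2-h\|e\|^2+2h(1/R+\epsilon_t)\|e\|,\\
R^2\ip{\hat\nu}{x^+}^2&\le R^2\ip{\hat\nu}x^2+2hR\epsilon_t\|e\|+hR^2\epsilon_t^2 .
\end{align*}
Adding and maximizing over $\|e\|$, we get $N(x^+)\le1+2\gamma/R^2+9\gamma R^2\epsilon_t^2$. A change of block multiplies $\sqrt N$ by at most $1+CR\|u_{(j+1)k}-u_{jk}\|$. Hence, by \eqref{eq:motion},
\[
\log\Gamma\le\log(2R)+C\big(\tau/R^2+\gamma kR^2+R\sqrt{T/k}\big).
\]
For $\tau\ge1$, take $R=\tau^{1/5}$ and $k=\lceil R/\gamma\rceil$. Each term is then $O(\tau^{3/5})$.

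\subsection{Lower Bound}

We apply Lemma~\ref{lem:interp} directly, in a subspace $\R^3=\R\times\mathbb C$. Let $\beta=(1-\lambda)/4$. As before, we choose a small constant $\varepsilon\le1$ and then take $\tau$ large. Set
\[
R=\tau^{1/5},\qquad a=R^{-2},\qquad\omega=\frac{\beta\gamma}{4R},\qquad\kappa=\varepsilon\gamma a,\qquad\chi=\frac{a\omega}{2\kappa}=\frac\beta{8\varepsilon R}.
\]
For large $\tau$ we have $a\le1/12$, $\kappa\le\omega\le1/3$ and $\chi\le1$. For $|\zeta|<1$, let $\nu(\zeta)$ be the unit vector $(\sqrt{1-|\zeta|^2},\zeta)$.

\paragraph{The first run.}
Let $\zeta_t=ae^{\mathrm i\omega t}$, $b_t=\lambda+\beta(2-t/T)$ and $g_t=b_t\nu(\zeta_t)$, so that $y_t=\lambda\nu(\zeta_t)$. Since $a^2\omega=\beta/(4T)$,
\[
\ip{g_t-g_{t+1}}{\nu(\zeta_r)}\ge\frac\beta T(1-2a^2)-a^2\omega\ge\frac\beta{2T},\qquad
\|g_t-g_{t+1}\|^2\le\Big(\frac\beta T+a\omega\Big)^2\le\frac{C\gamma}{RT}.
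\]
For large $\tau$, this is a schedule with margin $\eta=\lambda\beta/(2T)$. With $Y=1$, we have $\sigma=\lambda\beta\gamma^2/(80\tau)\le\gamma\lambda a$.

\paragraph{The second run.}
We arrange that $\delta_t=(x_t,z_t)$ with $z_t=\mathrm iW_te^{\mathrm i\omega t}$ and $W_t\ge0$. Given $W_{t+1}$ and a number $h_t\ge0$, put
\[
\zeta_t'=\zeta_t-\frac{z_{t+1}-z_t}{\gamma\lambda},\qquad g_t'=(b_t+h_t)\,\nu(\zeta'_t).
\]
Then $F(g_t')=\lambda\nu(\zeta_t')$, which produces the required $z_{t+1}$. With $\Delta_t=\delta_{t+1}-\delta_t$,
\begin{equation}\label{eq:helix}
x_{t+1}-x_t=\gamma\lambda\Big(\sqrt{1-a^2}-\sqrt{1-|\zeta_t'|^2}\Big),\qquad e_t=h_t\nu(\zeta_t')-\frac{b_t}{\gamma\lambda}\Delta_t .
\end{equation}
Start from $x_0=W_0=0$, with $W_1=\min\{\gamma^2\lambda^2/(64m),\ \sigma/4\}$ and $h_0=8W_1/(\gamma\lambda)$. For $t\ge1$, use
\[
(W_{t+1},h_t)=
\begin{cases}
\big((1-\omega)W_t,\ 0\big)&\text{if }x_t<\chi W_t\quad\text{(a shrinking step)},\\
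\big((1+\kappa)W_t,\ x_t/8\big)&\text{if }x_t\ge\chi W_t\quad\text{(a growing step)}.
\end{cases}
\]
Stop at the first time at which $\|\delta_t\|\ge\sigma/2$ or $t=T$. From that time on, set $g_t'=g_t$, so that $\delta_t$ stays constant.

Before stopping, $|z_1-z_0|=W_1$ and $|z_{t+1}-z_t|\le2\omega W_t$ for $t\ge1$. All these numbers are at most $\sigma\le\gamma\lambda a$, so $|\zeta_t'|\le2a$. On the disc $|\zeta|\le2a$, the function $-\sqrt{1-|\zeta|^2}$ is convex and $3a$-Lipschitz. Also $\ip{\zeta_t}{z_{t+1}-z_t}=-aW_{t+1}\sin\omega$. Hence \eqref{eq:helix} gives
\begin{equation}\label{eq:lag}
\chi\kappa W_{t+1}=\tfrac12a\omega W_{t+1}\le x_{t+1}-x_t\le3a|z_{t+1}-z_t| .
\end{equation}
In particular $x_t\ge0$ and $\|\Delta_0\|\le2W_1$. For $t\ge1$,
\begin{equation}\label{eq:step}
\|\Delta_t\|\le3\omega W_t,\qquad\ip{\Delta_t}{\delta_t}\le6a\omega x_tW_t+W_t(W_{t+1}-W_t).
\end{equation}
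So $\|\delta_t\|$ at most doubles at each step $t\ge1$, and $\|\delta_t\|\le\sigma$ throughout. It follows that $h_t\le\beta$ for all $t$. Every gradient thus has norm at most $1-\beta\le1-1/m$ when $m\ge1/\beta$.

\paragraph{Condition (a).}
At a shrinking step, $x_t\le W_t$, so \eqref{eq:step} gives $\ip{\Delta_t}{\delta_t}\le-\omega W_t^2/2$. With $K=b_t\omega/(\gamma\lambda)=O(1/R)$, we obtain for large $\tau$
\[
\ip{e_t}{\delta_t}\ge KW_t^2/2\ge18K^2W_t^2\ge2\|e_t\|^2 .
\]
At a growing step, $W_t\le8\varepsilon Rx_t/\beta$. As $aR^2=1$, \eqref{eq:step} gives $\|\Delta_t\|\le6\gamma\varepsilon x_t$ and $\ip{\Delta_t}{\delta_t}\le C\gamma\varepsilon x_t^2$. Moreover, for large $\tau$,
\[
\ip{\nu(\zeta_t')}{\delta_t}\ge\sqrt{1-4a^2}\,x_t-2aW_t\ge x_t/2 .
\]
Therefore, by \eqref{eq:helix} and for small $\varepsilon$,
\[
\ip{e_t}{\delta_t}\ge\big(\tfrac1{16}-C\varepsilon\big)x_t^2\ge2\big(\tfrac18+C\varepsilon\big)^2x_t^2\ge2\|e_t\|^2 .
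\]

\paragraph{Condition (b).}
By \eqref{eq:helix}, $\|e_0-h_0\nu(\zeta'_0)\|\le h_0/4$. Any two vectors $\nu(\zeta)$ with $|\zeta|\le2a$ have inner product at least $1-8a^2\ge3/4$. Hence $\|e_0\|\le2h_0$ and $\ip{e_0}{F(g_r')}\ge\lambda h_0/2$ for all $r$. Condition (b) follows from $h_0\le\gamma\lambda/(8m)$.

\paragraph{The growth.}
If the construction stops before time $T$, then $\|\delta_T\|\ge\sigma/2$. Suppose that it does not. After a growing step, \eqref{eq:lag} gives $x_{t+1}\ge\chi W_t+\chi\kappa W_{t+1}\ge\chi W_{t+1}$, so all later steps are growing. If steps $1,\dots,t$ are all shrinking, then $W_1\ge\dots\ge W_t$ and \eqref{eq:lag} gives $x_t\ge\chi\kappa tW_t$, which forces $t<1/\kappa$. Since $\omega/\kappa=\beta R/(4\varepsilon)$ and $\kappa T=\varepsilon R^3$, for large $\tau$ we have
\[
W_T\ge(1-\omega)^{1/\kappa}(1+\kappa)^{T-1-1/\kappa}\,W_1\ge e^{\varepsilon R^3/4}\,W_1 .
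\]
In both cases, $\|\delta_T\|\ge\min\{\sigma/2,\ e^{\varepsilon\tau^{3/5}/4}W_1\}$. Lemma~\ref{lem:interp} now gives \eqref{eq:goal} with $p=3/5$. \qed

\end{document}
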